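# Exactly Optimal Finite-Time Methods for Bilinearly Coupled Minimax Problems and Other Problems with Known Linear Coupling

Claude

*Autonomous unpublished manuscript*

***Abstract*— Primal-dual algorithms are usually compared through rates known only up to constant factors. This paper determines the smallest worst-case error that any first-order method can guarantee after exactly $N$ rounds. The setting consists of any number of unknown functions tied together by known linear maps, and includes bilinearly coupled minimax problems. Each function is either smooth, with curvature bounds of either sign and a gradient oracle, or closed convex, with a proximal oracle. The order of the calls is arbitrary but fixed in advance, the solution obeys given quadratic bounds, and the error is a squared distance or, for smooth convex terms, a Lagrangian gap. We show that the optimal dimension-free error is the value of an explicit semidefinite program with $O(N)$ variables. Its solution yields a momentum method whose number of stored vectors does not depend on $N$. No deterministic method in high dimension, and no randomized method on $\ell_2$, does better. For a square coupling matrix, equal curvature bounds and simultaneous calls, the program reduces to a scalar recursion that also covers nonconvex-nonconcave objectives.**

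## I. INTRODUCTION

Descending in one group of variables while ascending in another is among the oldest ways of solving constrained problems and games [1]. The exponential stability of such dynamics is now well understood [2], [3], and attention has moved to making them fast. For bilinearly coupled problems, Liu, Mallada, Li and You [4] build a change of variables and a proximal regularization from the coupling matrix. Their aim is a rate above the strong convexity constant and, following [5], convergence for weakly convex-weakly concave functions. A flow can always be sped up by rescaling time, so the underlying question concerns information. If the coupling is known and may be used freely, how much accuracy can a given sequence of oracle calls buy?

For smooth convex-concave problems, the number of calls is known up to constant factors [6], [7]. Exact answers came from performance estimation [8] and mostly concern minimization. The optimized gradient method (OGM) [9] and the information-theoretic exact method (ITEM) [11] meet the lower bounds of [10] and [12], and [13] treats weighted initial conditions. Composite versions are given in [14], [15]. Each of these results needs its own hard instance, and [15] names primal-dual, multi-operator and linearly composite problems as further targets.

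General design procedures also exist. Branch-and-bound performance estimation [16] solves a nonconvex problem over methods with fixed coefficients. Robust control gives synthesis procedures [17]–[19], including a finite-horizon one that recovers ITEM [20]. These procedures optimize within a class of algorithms or certificates. They do not by themselves exclude a better method outside that class.

In this paper, we give one convex program that produces both the method and the proof that no method is better. Our contributions are the following.

(i) For any known linear coupling of gradient and proximal oracles and any fixed schedule, we express the optimal dimension-free error as a semidefinite program (SDP) with $O(N)$ variables. Only quadratic bounds on the solution and a mild nondegeneracy condition are assumed.

(ii) We give a linear, limited-memory method that attains this error. The SDP also selects its proximal step sizes.

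(iii) We prove the matching lower bound against nonlinear and randomized methods, even when they see function values and make parallel calls.

(iv) For bilinear problems with a square coupling matrix, equal curvature bounds and simultaneous calls, we solve the SDP. This gives the exact gain from coupling at every $N$, with or without convexity.

Several ingredients are borrowed. The reduction to convex functions follows [25], with matrix curvature bounds as in [17]. Our Lyapunov function is an estimate sequence in the style of [22], [11]. The use of orthogonal directions and SDP duality to design methods comes from [21]. Resisting oracles are due to [23], and the use of near-orthogonality against randomized methods to [24]. The main new ingredient is an adversary whose state is one scalar per oracle. It switches between a function and its conjugate from call to call, and thereby realizes the dual value of the SDP.

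Notation: $\mathcal H$ is $\mathbb R^d$ or $\ell_2$. A matrix $M$ acts on tuples in $\mathcal H^n$ as $M\otimes I$, and $\|z\|_M^2:=\langle z,Mz\rangle$. Matrices carry the trace inner product, so $\|z\|_M^2=\langle M,Z\rangle$ if $Z$ is the Gram matrix of the components of $z$. We write $M^\dagger$ for the pseudoinverse, $h^*$ for the convex conjugate, and $t_+:=\max\{t,0\}$.

## II. PROBLEM AND RESULT

### A. Problem Statement

The motivating problem is

$$\min_x\max_y\ L(x,y):=f(x)+\langle y,Ax\rangle-g(y).\tag{1}$$

Its stationary points $z_\star=(x_\star,y_\star)$ satisfy $-A^Ty_\star\in\partial f(x_\star)$ and $Ax_\star\in\partial g(y_\star)$. More generally, we seek $z_\star\in\mathcal H^n$ with

$$Q_iz_\star\in\partial f_i(P_iz_\star),\qquad i=1,\dots,r,\tag{2}$$

where the matrices $P_i,Q_i\in\mathbb R^{n_i\times n}$ are known and the functions $f_i$ are not. This form also covers linearly composite minimization and multi-player games with bilinear interactions. Each term is of one of two kinds.

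A *smooth term* is continuously differentiable, and $\partial f_i$ means $\{\nabla f_i\}$. Symmetric matrices $m_i\prec l_i$ are known such that $f_i-\frac12\|\cdot\|_{m_i}^2$ and $\frac12\|\cdot\|_{l_i}^2-f_i$ are convex. They may be indefinite. A call returns the value and the gradient at a chosen point.

A *proximal term* is closed, proper and convex. A call returns a proximal point and the value there. The step is chosen from a given interval $J_i\ni1$, closed in $(0,\infty)$, with endpoints $0\le\underline\tau_i\le\bar\tau_i\le\infty$.

Both kinds have the normal form

$$V_iz_\star\in\partial h_i(U_iz_\star),\qquad i=1,\dots,r,\tag{3}$$

where $h_i$ is an arbitrary closed proper convex function. For a proximal term, take $(h_i,U_i,V_i)=(f_i,P_i,Q_i)$. For a smooth term, Lemma 4 below gives (3) with $J_i=\{1\}$, $T_i:=(l_i-m_i)^{1/2}$ and

$$U_i=T_i^{-1}(l_iP_i-Q_i),\qquad V_i=T_i^{-1}(Q_i-m_iP_i).\tag{4}$$

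A call $(w,\tau)$ with $\tau\in J_i$ then returns the unique triple $(\xi,\gamma,\phi)$ with

$$\xi+\tau\gamma=w,\qquad\gamma\in\partial h_i(\xi),\qquad\phi=h_i(\xi).\tag{5}$$

**Definition 1** (Method). *A schedule is a fixed sequence of sets $I_1,\dots,I_N$ whose union is $\{1,\dots,r\}$. In round $t$, a method makes one call, or a fixed number of parallel calls, to each oracle $i\in I_t$. After round $N$ it outputs $\hat z,\hat w_1,\dots,\hat w_r$. Calls and outputs are arbitrary measurable functions of a random seed and of the answers from earlier rounds.*

To measure the error, put $\xi_\star=U_iz_\star$ and $\gamma_\star=V_iz_\star$, and define the nonnegative convex functions

$$\begin{aligned}D_i(\xi)&:=h_i(\xi)-h_i(\xi_\star)-\langle\gamma_\star,\xi-\xi_\star\rangle,\\ \tilde D_i(\gamma)&:=h_i^*(\gamma)-h_i^*(\gamma_\star)-\langle\xi_\star,\gamma-\gamma_\star\rangle,\\ G_i(w)&:=\min_\xi\left\{D_i(\xi)+\tfrac12\|w-\gamma_\star-\xi\|^2\right\}.\end{aligned}\tag{6}$$

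For a given matrix $C$ and weights $\beta_i\ge0$, the error is

$$\mathcal E:=\|\hat z-Cz_\star\|^2+\sum_i\beta_iG_i(\hat w_i).\tag{7}$$

With $C=I$ and $\beta=0$, this is the squared distance to $z_\star$. For a smooth term with $m_i=0$, $G_i(T_ix)$ is the Bregman divergence of $f_i$. Hence, for (1) with smooth convex terms, the choice $C=0$ and $\beta_1=\beta_2=1$ gives the Lagrangian gap $L(\hat x,y_\star)-L(x_\star,\hat y)$.

### B. Algorithm

The coefficients of the algorithm are computed offline. Call $(a,a',u,v)$ *admissible* for oracle $i$ if

$$0\le a\le a',\quad u,v\ge0,\quad(a'-a)^2\le uv,\quad\underline\tau_iu\le a',\quad v/\bar\tau_i\le a'.\tag{8}$$

These quadruples form a convex cone. Let $B_i:=\frac12(U_i^TV_i+V_i^TU_i)$ and

$$\begin{aligned}S_i(a,a',u,v)&:=\tfrac{a+a'}2B_i+\tfrac14\left(uU_i^TU_i+vV_i^TV_i\right),\\ Y_i(s)&:=\tfrac12(V_i+sU_i)^T(V_i+sU_i).\end{aligned}\tag{9}$$

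Given the bounds $\|z_\star\|_{W_k}\le R_k$ of Assumption 1 below, define

$$\begin{aligned}\mathcal V:=\inf\ &\sum_k\alpha_kR_k^2\\ \text{s.t. }&\sum_iS_i(a_{i,t-1},a_{i,t},u_{i,t},v_{i,t})\preceq\sum_k\alpha_kW_k,\quad t=1,\dots,N,\\ &C^TC+\sum_i\left[a_{i,N}B_i+\beta_iY_i(s_i)\right]\preceq\sum_k\alpha_kW_k.\end{aligned}\tag{10}$$

The infimum is over $\alpha_k\ge0$ and *admissible weights*. This means that every quadruple satisfies (8), $a_{i,0}=0$, $u_{i,t}=v_{i,t}=0$ for $i\notin I_t$, $s_i\in[0,1]$, and $\beta_i(1-s_i)\le a_{i,N}$. By Schur complements, (10) is an SDP.

Take a feasible point and put $e_{i,t}:=a_{i,t}-a_{i,t-1}$. Lowering $u_{i,t}$ and $v_{i,t}$ preserves the matrix inequalities. We may therefore assume $u_{i,t}v_{i,t}=e_{i,t}^2$, with $u_{i,t}=v_{i,t}=0$ when $e_{i,t}=0$. Let

$$M_t:=\sum_k\alpha_kW_k-\sum_ia_{i,t}B_i.$$

The algorithm keeps an estimate $z_t$ and two averages $\bar\xi_i,\bar\gamma_i$ per oracle, all initially zero. In round $t$ it calls each oracle with $e_{i,t}>0$ once. Dropping the indices $i,t$, let $\tau$ be the point of $J_i$ nearest to $v/e$, and let $p:=(v/\tau-e)_+$ and $q:=(u\tau-e)_+$. The call is $(w,\tau)$ with

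$$w=\frac{eUz_{t-1}+p\bar\xi}{e+p}+\tau\,\frac{eVz_{t-1}+q\bar\gamma}{e+q}.\tag{11a}$$

The answer $(\xi,\gamma)$ is extrapolated and averaged, and the estimate is corrected:

$$\hat\xi=\xi+\tfrac pe(\xi-\bar\xi),\qquad\hat\gamma=\gamma+\tfrac qe(\gamma-\bar\gamma),\tag{11b}$$

$$\bar\xi\leftarrow\frac{a_{t-1}\bar\xi+e\hat\xi}{a_t},\qquad\bar\gamma\leftarrow\frac{a_{t-1}\bar\gamma+e\hat\gamma}{a_t},\tag{11c}$$

$$z_t=z_{t-1}+\tfrac12M_t^\dagger\sum_{i:\,e_{i,t}>0}(v_{i,t}V_i-e_{i,t}U_i)^T(\hat\gamma_i-V_iz_{t-1}).\tag{11d}$$

The outputs are $\hat z=Cz_N$ and $\hat w_i=(1-s_i)\bar\xi_i+(V_i+s_iU_i)z_N$.

### C. Main Result

**Assumption 1.** *The solution satisfies $\|z_\star\|_{W_k}\le R_k$ for finitely many given $W_k\succeq0$ and $R_k>0$, with $\sum_kW_k\succ0$.*

**Assumption 2.** *For every $i$, $\kappa_i:=\inf_{\tau\in J_i}\|U_i+\tau V_i\|_F^2/\tau>0$.*

Assumption 2 holds for every smooth term with $P_i\ne0$, because $U_i+V_i=T_iP_i$. It holds for proximal terms in (1) whenever $A\ne0$.

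An *instance* consists of functions $h_i$ and a solution $z_\star$ of (3) that satisfies Assumption 1. If there are several solutions, the error refers to this one.

**Theorem 1** (Guarantee). *Take any feasible point of (10). In every dimension and on every instance, the algorithm (11) satisfies $\mathcal E\le\sum_k\alpha_kR_k^2$.*

**Theorem 2** (Lower Bound). *Let Assumptions 1 and 2 hold, and let $\varepsilon>0$. For every method on $\mathcal H=\ell_2$, there is an instance on which $\mathcal E\ge\mathcal V-\varepsilon$ with probability at least $1-\varepsilon$. For deterministic methods the same holds on $\mathbb R^d$ for all $d\ge d_0$, where $d_0$ depends only on $N$, the number of calls and the matrix sizes.*

The proofs are given in Sections III and IV. Appendix A shows that the infimum in (10) is attained, which gives the following.

**Corollary 3** (Exact Optimality). *Let Assumptions 1 and 2 hold. The smallest worst-case expected error over all methods on $\ell_2$ with the given schedule is exactly $\mathcal V$. The algorithm (11), run with a minimizer of (10), attains it.*

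**Remark 1.** Nonlinear processing, randomization, function values and parallel calls to the same oracle therefore give no worst-case gain in this model. Products and linear solves with the known matrices are not charged, as in the design of [4]. For a given $A$ in (1), Theorem 1 applies with $d=1$. The hard instances use $A\otimes I$, which has the same singular values.

## III. ALGORITHM DEVELOPMENT AND ANALYSIS

### A. Change of Variables

The first step moves all curvature information, including any nonconvexity, into the known matrices.

**Lemma 4.** *Smooth terms with bounds $m\prec l$ are exactly the functions*

$$f(x)=\tfrac12\|x\|_m^2+\min_\xi\left\{h(\xi)+\tfrac12\|Tx-\xi\|^2\right\},\qquad T=(l-m)^{1/2},$$

*with $h$ closed, proper and convex. A call to $f$ at $x$ is equivalent to the call $(Tx,1)$ in (5), and (2) is equivalent to (3)–(4). If $m=0$, then $G(Tx)=f(x)-f(x_\star)-\langle\nabla f(x_\star),x-x_\star\rangle$, where $x_\star=Pz_\star$.*

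*Proof.* Let $\varphi(w):=f(T^{-1}w)-\frac12\|T^{-1}w\|_m^2$. The curvature bounds say that $\varphi$ and $\frac12\|\cdot\|^2-\varphi$ are convex. By Moreau's theorem [26, Theorem 18.15], a continuous function has this property exactly when it is the Moreau envelope of a closed proper convex $h$. The answer to $(Tx,1)$ is then

$$\gamma=\nabla\varphi(Tx)=T^{-1}(\nabla f(x)-mx),\qquad\xi=T^{-1}(lx-\nabla f(x)),$$

with $\phi=\varphi(Tx)-\frac12\|\gamma\|^2$. This proves both equivalences. Completing the square shows that $G$ is the Bregman divergence of $\varphi$ from $\xi_\star+\gamma_\star=Tx_\star$. ■

### B. Convergence Analysis

*Proof of Theorem 1.* We show that

$$\Phi_t:=\|z_\star-z_t\|_{M_t}^2+\sum_ia_{i,t}\left[D_i(\bar\xi_i)+\tilde D_i(\bar\gamma_i)\right]\tag{12}$$

is nonincreasing. Terms with zero weight are omitted.

Consider one call in round $t$. Since $(v/\tau)(u\tau)=e^2$, we have $pq=0$ and $\tau(e+p)/(e+q)=v/e$. If $p>0$, then $\tau=\bar\tau$, and (8) gives $p\le a_{t-1}$. Likewise $q\le a_{t-1}$.

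The new average satisfies $a_t\bar\xi^{\,\rm new}=(a_{t-1}-p)\bar\xi+(e+p)\xi$. By Jensen's inequality and $\gamma-\gamma_\star\in\partial D(\xi)$,

$$a_tD(\bar\xi^{\,\rm new})-a_{t-1}D(\bar\xi)\le eD(\xi)+p\langle\gamma-\gamma_\star,\xi-\bar\xi\rangle.$$

The same argument applies to $\tilde D$. Since $D(\xi)+\tilde D(\gamma)=\langle\xi-\xi_\star,\gamma-\gamma_\star\rangle$ and $pq=0$, the term of oracle $i$ in (12) grows by at most

$$e\langle\hat\xi-\xi_\star,\hat\gamma-\gamma_\star\rangle.\tag{13}$$

Equations (11a) and (11b), with $\xi+\tau\gamma=w$, give $\hat\xi-Uz_{t-1}=-\frac ve(\hat\gamma-Vz_{t-1})$. Put

$$b_i:=\sqrt v\,(\hat\gamma-Vz_{t-1}),\qquad K_i:=\tfrac12(\sqrt v\,V-\sqrt u\,U),\qquad\tilde z:=z_\star-z_{t-1}.$$

Then (13) equals

$$e\left\langle U\tilde z+\frac{b_i}{\sqrt u},\,V\tilde z-\frac{b_i}{\sqrt v}\right\rangle=e\|\tilde z\|_{B_i}^2+2\langle K_i\tilde z,b_i\rangle-\|b_i\|^2.$$

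Stack the $K_i$ and $b_i$ into $K$ and $b$. The $t$-th constraint of (10) reads $K^TK\preceq M_t$. Hence the range of $K^T$ lies in that of $M_t$, and $KM_t^\dagger K^T\preceq I$. Since (11d) is $z_t=z_{t-1}+M_t^\dagger K^Tb$,

$$\|z_\star-z_t\|_{M_t}^2\le\|\tilde z\|_{M_t}^2-2\langle K\tilde z,b\rangle+\|b\|^2.$$

Adding the last two displays and using $M_{t-1}=M_t+\sum_ie_{i,t}B_i$ gives $\Phi_t\le\Phi_{t-1}$.

Finally, the choice $\xi=(1-s_i)\bar\xi_i+s_i\xi_\star$ in (6) gives

$$G_i(\hat w_i)\le(1-s_i)D_i(\bar\xi_i)+\|z_\star-z_N\|_{Y_i(s_i)}^2.$$

By $\beta_i(1-s_i)\le a_{i,N}$ and the last constraint of (10), $\mathcal E\le\Phi_N\le\Phi_0\le\sum_k\alpha_kR_k^2$. ■

## IV. A MATCHING LOWER BOUND

The adversary builds $z_\star=\zeta_1+\dots+\zeta_{N+1}$ from orthogonal pieces and discloses nothing about $\zeta_t$ before round $t$. Duality supplies the Gram matrices $Z_t$ of the pieces, and a resisting oracle turns them into convex functions.

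We use the following case of Sion's theorem [27]. For a continuous convex-concave function on a product of two convex sets, one of them compact, the infimum and the supremum commute.

### A. The Dual Problem

With the convention $0\cdot\infty=0$, define

$$\psi_i(\delta,Z):=\inf\left\{a\delta+\langle S_i(a,1,u,v),Z\rangle:\ (a,1,u,v)\text{ admissible}\right\}.\tag{14}$$

For $Z\succeq0$ this is finite, concave, positively homogeneous, and nondecreasing and $1$-Lipschitz in $\delta$.

Let $\mathcal Z$ be the compact set of tuples $\mathbf Z=(Z_1,\dots,Z_{N+1})$ with $Z_t\succeq0$ and $\sum_t\langle W_k,Z_t\rangle\le R_k^2$ for all $k$. Put $I_{N+1}:=\emptyset$, $\delta_{i,0}:=+\infty$, and

$$\delta_{i,t}:=\begin{cases}\psi_i(\delta_{i,t-1},Z_t),&i\in I_t,\\ \delta_{i,t-1}+\langle B_i,Z_t\rangle,&i\notin I_t,\end{cases}$$

$$\Psi(\mathbf Z):=\langle C^TC,Z_{N+1}\rangle+\sum_i\beta_i\min_{s\in[0,1]}\left\{(1-s)\delta_{i,N+1}+\langle Y_i(s),Z_{N+1}\rangle\right\}.\tag{15}$$

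**Lemma 5.** *Let Assumptions 1 and 2 hold. For every $\varepsilon>0$ there is $\mathbf Z\in\mathcal Z$ with $\Psi(\mathbf Z)>\mathcal V-\varepsilon$ and $\delta_{i,N+1}>0$ for all $i$.*

*Proof.* Let $\Sigma_1,\dots,\Sigma_{N+1}$ be the left-hand sides in (10). Fix the admissible weights. Since $\mathcal Z$ has a strictly feasible point, SDP duality shows that the infimum over $\alpha$ equals $\max_{\mathcal Z}\sum_t\langle\Sigma_t,Z_t\rangle$. This sum is linear in $\mathbf Z$ and convex in the weights. Sion's theorem therefore gives $\mathbf Z\in\mathcal Z$ with

$$\sum_t\langle\Sigma_t,Z_t\rangle\ge\mathcal V\quad\text{for all admissible weights.}\tag{16}$$

Fix $i$. For each round $t$ with $i\in I_t$, pick a near-minimizer $(a,1,u,v)$ in the definition of $\delta_{i,t}$. In the other rounds take $(1,1,0,0)$. Set $a_{i,N}=1$ and, going backward,

$$(a_{i,t-1},u_{i,t},v_{i,t}):=a_{i,t}\,(a,u,v).$$

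At the first call $a=0$, so $a_{i,0}=0$. Up to an arbitrarily small error,

$$\langle S_i(a_{i,t-1},a_{i,t},u_{i,t},v_{i,t}),Z_t\rangle=a_{i,t}\delta_{i,t}-a_{i,t-1}\delta_{i,t-1}.$$

Summing over $t$ and adding $a_{i,N}\langle B_i,Z_{N+1}\rangle$ gives $\delta_{i,N+1}$. These weights may be multiplied by any $\lambda_i\ge\beta_i(1-s_i)$. Thus (16) implies

$$\langle C^TC,Z_{N+1}\rangle+\sum_i\left[\lambda_i\delta_{i,N+1}+\beta_i\langle Y_i(s_i),Z_{N+1}\rangle\right]\ge\mathcal V.$$

Letting $\lambda_i\to\infty$ gives $\delta_{i,N+1}\ge0$. Taking $\lambda_i=\beta_i(1-s_i)$ gives $\Psi(\mathbf Z)\ge\mathcal V$.

Appendix A provides $\mathbf Z^\circ\in\mathcal Z$ with all $\delta_{i,N+1}>0$, and hence $\Psi(\mathbf Z^\circ)\ge0$. Both $\Psi$ and $\delta_{i,N+1}$ are concave in $\mathbf Z$. So $(1-\theta)\mathbf Z+\theta\mathbf Z^\circ$ has the required properties for small $\theta>0$. ■

### B. The Resisting Oracle

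A *record* is a possibly infinite set $\mathcal G$ of triples $(\xi,\gamma,\phi)$ such that $\phi_2\ge\phi_1+\langle\gamma_1,\xi_2-\xi_1\rangle$ for any two of them. A function $h$ *fits* $\mathcal G$ if $h(\xi)=\phi$ and $\gamma\in\partial h(\xi)$ on $\mathcal G$.

**Definition 2** (Margin). *A record has margin $\delta$ at $(\xi_0,\gamma_0)$ if there is $c\in\mathbb R$ such that all its triples satisfy*

$$\phi\ge c+\langle\gamma_0,\xi-\xi_0\rangle,\tag{17a}$$

$$\phi+\langle\gamma,\xi_0-\xi\rangle\le c-\delta.\tag{17b}$$

The empty record has margin $+\infty$. If $\delta\ge0$, then $(\xi_0,\gamma_0,c-\delta)$ can be added to the record. Negative margins are allowed at intermediate stages.

Conjugation replaces each triple by $(\gamma,\xi,\langle\xi,\gamma\rangle-\phi)$. A closed proper convex $h$ fits $\mathcal G$ exactly when $h^*$ fits the conjugate record. The conjugate record has the same margin at $(\gamma_0,\xi_0)$, because the constant $\langle\xi_0,\gamma_0\rangle-c+\delta$ exchanges (17a) and (17b).

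The next lemma shows that the adversary can make the margins follow the recursion for $\delta_{i,t}$.

**Lemma 6.** *Fix $i$, $Z\succeq0$, $\delta\in\mathbb R\cup\{+\infty\}$, $\nu>0$, and a compact interval $[\tau_-,\tau_+]\subseteq J_i$ containing $1$. The following holds for all sufficiently small $\eta>0$.*

*Let $\Pi$ be the componentwise orthogonal projector onto a finite-dimensional subspace $F\subset\mathcal H$. Let $\zeta\in F^n$ have Gram matrix $Z$, and put $\xi'=U_i\zeta$ and $\gamma'=V_i\zeta$. Let $\mathcal G$ have margin $\delta$ at $(\xi_0,\gamma_0)$, where $\Pi\xi_0=\Pi\gamma_0=0$. Suppose that $\|\Pi\xi\|,\|\Pi\gamma\|\le\eta$ on $\mathcal G$, and put $(\xi_1,\gamma_1):=(\xi_0+\xi',\gamma_0+\gamma')$.*

1) *$\mathcal G$ has margin $\delta+\langle B_i,Z\rangle-\nu$ at $(\xi_1,\gamma_1)$.*

2) *Some closed proper convex $h$ fits $\mathcal G$ and has the following property. Add to $\mathcal G$ the answers of $h$ to all calls with $\|\Pi w\|\le\eta$ and $\tau\in[\tau_-,\tau_+]$. The enlarged record has margin $\psi_i(\delta,Z)-\nu$ at $(\xi_1,\gamma_1)$.*

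*Proof.* Constants in $O(\eta)$ depend only on the data fixed in the first sentence. Let $c$ be as in (17). We have $\langle\xi',\gamma'\rangle=\langle B_i,Z\rangle$ and, for every $\xi$,

$$\langle\gamma_0,\xi-\xi_0\rangle=\langle\gamma_1,\xi-\xi_1\rangle+\langle\xi',\gamma'\rangle-\langle\gamma',\Pi\xi\rangle.\tag{18}$$

Hence (17a) holds at $(\xi_1,\gamma_1)$ with the constant $c+\langle\xi',\gamma'\rangle-\eta\|\gamma'\|$. The left side of (17b) grows by at most $\eta\|\xi'\|$. This proves 1).

For 2), assume first that $\|\gamma'\|\le\|\xi'\|$. For $b\in\operatorname{span}\{\xi',\gamma'\}$, to be chosen below, define

$$h(x):=\max\left\{\sup_{(\xi,\gamma,\phi)\in\mathcal G}\left[\phi+\langle\gamma,x-\xi\rangle\right],\ \ c-\eta\|b\|+\langle\gamma_0+b,x-\xi_0\rangle\right\}.$$

By (17a), the last piece is at most $\phi$ at each recorded point. So $h$ fits $\mathcal G$.

Let $(\xi,\gamma,\phi)$ be a new answer. Every subgradient of a supremum of affine functions lies in the closed convex hull of their slopes. Thus $\Pi\gamma=\theta b+O(\eta)$ for some $\theta\in[0,1]$, and (5) gives $\Pi\xi=-\tau\theta b+O(\eta)$. Bounding $h(\xi)$ below by the last piece and using (18),

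$$\phi\ge c+\langle\xi',\gamma'\rangle+\tau_+\min\{0,\langle\gamma'-b,b\rangle\}+\langle\gamma_1,\xi-\xi_1\rangle-O(\eta).$$

The old triples satisfy this as well, by the proof of 1). For old and new triples alike, convexity of $h$ and (17b) give

$$\phi+\langle\gamma,\xi_1-\xi\rangle\le h(\xi_1)\le c+\max\{-\delta,\langle b,\xi'\rangle\}+O(\eta).$$

The enlarged record therefore has margin $\langle\xi',\gamma'\rangle+\mu(b)-O(\eta)$, where

$$\mu(b):=\min_{e\in[0,1],\ v\in[0,\tau_+]}\left\{v\langle\gamma'-b,b\rangle-e\langle b,\xi'\rangle+(1-e)\delta\right\}.$$

If $\delta=+\infty$, only $e=1$ is used. By Sion's theorem,

$$\sup_b\mu(b)=\min_{e,v}\left\{(1-e)\delta+\frac{\|v\gamma'-e\xi'\|^2}{4v}\right\}.$$

At $v=0$ the fraction means $0$ if $e\xi'=0$ and $+\infty$ otherwise. Because $\|\gamma'\|\le\|\xi'\|$, the fraction is nonincreasing in $v$ on $[0,e]$, so we may restrict to $v\ge e$.

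Put $u=e^2/v\le1$, with $u=0$ if $e=0$. Then $(1-e,1,u,v)$ is admissible, and

$$\langle\xi',\gamma'\rangle+\frac{\|v\gamma'-e\xi'\|^2}{4v}=\langle S_i(1-e,1,u,v),Z\rangle.$$

Hence $\langle\xi',\gamma'\rangle+\sup_b\mu(b)\ge\psi_i(\delta,Z)$. Choose $b$ within $\nu/2$ of the supremum. Its coefficients in $\xi',\gamma'$ depend only on the fixed data, so a small $\eta$ gives 2).

If $\|\gamma'\|>\|\xi'\|$, apply the same construction to the conjugate record, with $\eta/\tau_-$ in place of $\eta$, and conjugate the resulting function. The call $(w,\tau)$ to a function corresponds to the call $(w/\tau,1/\tau)$ to its conjugate. The roles of $u$ and $v$ are exchanged, so now $u\le1/\tau_-$ and $v\le1$. This is again admissible. ■

### C. Proof of Theorem 2

Take $\mathbf Z$ from Lemma 5, and $\nu>0$ with $(N+1)\nu<\min\{1,\min_i\delta_{i,N+1}\}$. We simulate the method for all seeds at once, treating its outputs as the queries of round $N+1$.

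For $t=1,\dots,N+1$ we construct mutually orthogonal $n$-dimensional subspaces $F_t$ and tuples $\zeta_t\in F_t^n$ with Gram matrix $Z_t$. We also construct decreasing events $\Omega_t$ of probability at least $1-t\nu$. Put $z^t:=\zeta_1+\dots+\zeta_t$, and let $\mathcal G_{i,t}$ collect the answers of oracle $i$ up to round $t$ over all seeds in $\Omega_t$. The invariant is:

$$\mathcal G_{i,t}\text{ is a record with margin }\delta_{i,t}-t\nu\text{ at }(U_iz^t,V_iz^t).\tag{19}$$

It is trivial for $t=0$. Suppose that the rounds before $t$ have been answered, so the queries of round $t$ are well-defined random variables. Choose compact subintervals of the $J_i$ that contain $1$ and, with probability at least $1-\nu/2$, all steps of this round. Choose $\eta\le\nu$ small enough for Lemma 6, for every $i$.

The tail of a random element of $\ell_2$ tends to zero almost surely. We can therefore span $F_t$ by $n$ unused coordinate vectors with the following property. With probability at least $1-\nu/2$, all earlier answers and all current queries have projection of norm at most $\eta$. Intersect both events with $\Omega_{t-1}$ to obtain $\Omega_t$.

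Apply Lemma 6 to the part of $\mathcal G_{i,t-1}$ that comes from $\Omega_t$. For $i\notin I_t$, use part 1). For $i\in I_t$, answer the calls of round $t$, for every seed, with the function from part 2). Since $\psi_i$ is $1$-Lipschitz in $\delta$, (19) follows.

Set $z_\star:=z^{N+1}$. It satisfies Assumption 1 because $\mathbf Z\in\mathcal Z$. For each $i$, the final margin $\delta_i:=\delta_{i,N+1}-(N+1)\nu$ is positive, so we can add $(\xi_\star,\gamma_\star,c-\delta_i)$ to $\mathcal G_{i,N+1}$.

Let the epigraph of $h_i$ be the closed convex hull of the vertical rays above the points $(\xi,\phi)$ of this record. Each recorded triple defines an affine minorant of $h_i$, so $h_i$ is proper and fits the record. This defines one instance, independent of the seed. Answers to (5) are unique, so on $\Omega_{N+1}$ the run of the method on this instance coincides with the simulated run.

It remains to bound the error on $\Omega_{N+1}$. Let $\Pi$ project onto $F_{N+1}$. First,

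$$\|\hat z-Cz_\star\|\ge\|C\zeta_{N+1}\|-\nu.$$

Next, every point $\xi$ of $\mathcal G_{i,N+1}$ has $D_i(\xi)\ge\delta_i$ by (17a), and $\|\Pi\xi\|\le\nu$. The point $\xi_\star$ has $D_i(\xi_\star)=0$ and $\Pi\xi_\star=U_i\zeta_{N+1}$. Passing to the closed convex hull, each $\xi$ in the domain of $h_i$ admits $s\in[0,1]$ with

$$D_i(\xi)\ge(1-s)\delta_i,\qquad\|\Pi\xi-sU_i\zeta_{N+1}\|\le\nu.$$

Projecting the quadratic term in (6) gives

$$G_i(\hat w_i)\ge\min_{s\in[0,1]}\left\{(1-s)\delta_i+\tfrac12\left(\|(V_i+sU_i)\zeta_{N+1}\|-2\nu\right)_+^2\right\}.$$

Thus $\mathcal E\ge\Psi(\mathbf Z)-O(\nu)$ with probability at least $1-(N+1)\nu$. A small $\nu$ proves the claim on $\ell_2$.

For a deterministic method, choose $F_t$ exactly orthogonal to the earlier subspaces and to all components of earlier answers and current queries. Their number is bounded in terms of $N$, the number of calls and the matrix sizes, so a finite dimension $d_0$ suffices. ■

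## V. EXPLICIT SOLUTION FOR CONVEX-CONCAVE AND NONCONVEX-NONCONCAVE PROBLEMS

We return to (1) and solve (10) in a symmetric case.

**Assumption 3.** *$A$ is square with smallest singular value $\sigma\ge0$. Both $f$ and $g$ are smooth terms with the same scalar bounds $m<l$, where $m$ may be negative. Both are called in every round, and the only bound on the solution is $\|z_\star\|\le R$.*

Put $\rho:=ml+\sigma^2$. If $\rho\ge0$, let $a_0=0$, and let $a_t$ be the largest $a\ge a_{t-1}$ for which some $u,v\in[0,a]$ satisfy

$$uv=(a-a_{t-1})^2,\qquad(l^2+\sigma^2)u+(m^2+\sigma^2)v\le4+2\rho\,(a+a_{t-1}).\tag{20}$$

**Theorem 7.** *Let Assumption 3 hold.*

1) *The optimal squared distance after $N$ rounds is $\mathcal V=R^2/(1+\rho a_N)$ if $\rho>0$, and $\mathcal V=R^2$ if $\rho\le0$.*

2) *If $m=0$, the optimal Lagrangian gap after $N$ rounds is*

$$\mathcal V=\frac{R^2}{l}\min_{s\in[0,1]}\max\left\{\frac{1-s}{a_N},\ \frac{s^2l^2+(1-s)^2\sigma^2}{2(1+\sigma^2a_N)}\right\}.$$

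The proof is in Appendix B.

**Remark 2.** For $\sigma=0$ and $m\ge0$, the choice $v=a$ turns (20) into the recursions of ITEM [11] and OGM [9], and Theorem 7 returns their optimal values. In this case the coupling brings no worst-case gain. In general it enters only through $\sigma$. When $\rho>0$, one round gives squared distance

$$R^2\,\frac{(l-m)^2}{(l+m)^2+4\sigma^2}.$$

For $m=-l$ and $\sigma>l$, the optimal value is $R^2(l/\sigma)^{2N}$. For $\sigma^2\le-ml$, no number of rounds improves the worst-case distance.

## VI. CONCLUSION

For problems with known linear coupling and a fixed order of gradient and proximal calls, the best dimension-free error is the value of a semidefinite program. Its primal solution gives a limited-memory momentum method, and its dual gives the hard instances. Several settings are not covered: an unknown coupling matrix accessed through products, an order of calls chosen adaptively or at random, and optimality in a fixed low dimension.

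## APPENDIX

### A. Strict Feasibility and Attainment

We first show that there is $\Delta>0$ with $\psi_i(\Delta,I)>0$ for all $i$. Drop the index $i$.

If $(0,1,u,v)$ is admissible, lower $u$ and $v$ until $uv=1$. Then $v\in J$ and

$$\operatorname{tr}S(0,1,u,v)=\frac{\|U+vV\|_F^2}{4v}\ge\frac\kappa4.$$

If $(1-e,1,u,v)$ is admissible with $e>0$, then so is $(0,1,\min\{u/e^2,1/\underline\tau\},\min\{v/e^2,\bar\tau\})$. Therefore

$$\operatorname{tr}S(1-e,1,u,v)\ge\left(1-\tfrac e2\right)\operatorname{tr}B+e^2\left(\tfrac\kappa4-\tfrac12\operatorname{tr}B\right),$$

and this also holds for $e=0$. The right side is continuous in $e$ and positive at $e=1$. Adding $(1-e)\Delta$ with $\Delta$ large makes it positive on $[0,1]$, as claimed.

*Strict feasibility.* Put $Z^\circ_{N+1}=0$ and $\chi_N=1$. For $t=N,\dots,1$, choose $Z_t^\circ=\lambda_tI$ with $\lambda_t\psi_i(\Delta,I)\ge\chi_t$ for all $i$, and let

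$$\chi_{t-1}:=\max\left\{\lambda_t\Delta,\ \chi_t+\lambda_t\max_i|\operatorname{tr}B_i|\right\}.$$

Starting from $\delta_{i,0}=+\infty$, induction gives $\delta_{i,t}\ge\chi_t$. Hence $\delta_{i,N+1}\ge1$. A small positive multiple of $\mathbf Z^\circ$ lies in $\mathcal Z$ and keeps these values positive.

*Attainment.* On a sublevel set of (10), the $\alpha_k$ are bounded. By homogeneity,

$$\operatorname{tr}S_i(a,a',u,v)\ge a'\psi_i(\Delta,I)-a\Delta.$$

Taking traces in (10) thus bounds all $a_{i,t}$, by induction on $t$. It then bounds $u_{i,t}\|U_i\|_F^2+v_{i,t}\|V_i\|_F^2$.

If $\underline\tau_i>0$, then (8) bounds $u_{i,t}$. If $\underline\tau_i=0$, then Assumption 2 forces $U_i\ne0$, so $u_{i,t}$ is again bounded. The same argument applies to $v_{i,t}$. The sublevel sets are therefore compact. The program is feasible, with zero weights, $s_i=1$ and large $\alpha_k$, so the infimum is attained. ■

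### B. Proof of Theorem 7

A singular value decomposition splits every constraint of (10) into $2\times2$ blocks. For a singular value $\varsigma$, the matrices (4), multiplied by $\sqrt{l-m}$, are

$$U_1=(l,\varsigma),\quad V_1=(-m,-\varsigma),\quad U_2=(-\varsigma,l),\quad V_2=(\varsigma,-m).$$

The rotation $(x,y)\mapsto(y,-x)$ exchanges the two oracles up to a sign. By convexity of (10), we may give both oracles the same weights. Every block is then a multiple of the identity.

We may assume $\alpha>0$, since increasing $\alpha$ preserves feasibility. Divide $a,u,v$ by $\alpha(l-m)$, and write $a'_t$ for the rescaled $a_{i,t}$. The constraint of round $t$ becomes

$$(l^2+\varsigma^2)u+(m^2+\varsigma^2)v\le4+2(ml+\varsigma^2)(a'_t+a'_{t-1}),$$

where $u,v\le a'_t$ and $uv=e^2$ with $e=a'_t-a'_{t-1}$. Since $u+v+2e=(\sqrt u+\sqrt v)^2\le4a'_t$, we have $u+v\le2(a'_t+a'_{t-1})$. So the constraint for $\varsigma=\sigma$ implies all the others, and it is (20).

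Let $\rho\ge0$. The largest $a$ in (20) exists, because $u,v\ge e^2/a$ and $l^2+m^2+2\sigma^2>2\rho$. Rewrite the constraint as

$$(l^2+\sigma^2)u+(m^2+\sigma^2)v+2\rho e\le4+4\rho a'_t.$$

It is preserved when $(u,v,e)$ is multiplied by a number in $[0,1]$. Thus a value $a'_t$ reachable from $a'_{t-1}$ is also reachable from any point of $[a'_{t-1},a'_t]$. By induction, every feasible sequence satisfies $a'_t\le a_t$.

For the squared distance, the last constraint of (10) is $1\le\alpha(1+(ml+\varsigma^2)a'_N)$, which is strongest at $\varsigma=\sigma$. If $\rho>0$, the best choice is $a'_N=a_N$. If $\rho\le0$, it forces $\alpha\ge1$, and zero weights attain $\alpha=1$. This proves 1).

For the gap with $m=0$, the terminal conditions are

$$1-s\le\alpha la'_N,\qquad\frac{s^2l^2+(1-s)^2\varsigma^2}{2l}\le\alpha(1+\varsigma^2a'_N).$$

The first gives $(1-s)^2/(2l)\le\alpha a'_N$, so the second is again strongest at $\varsigma=\sigma$. Taking $a'_N=a_N$ and minimizing $\alpha$ proves 2). ■
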